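# Online matrix prediction for tall matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online collaborative filtering with $n$ users and $m$ items, where users outnumber items. When every user is a mixture of $k\le m$ unknown types, the best known polynomial-time regret is $O(\sqrt{knT})$, attained by the log-determinant regularizer. We apply this regularizer to a matrix of pseudo-moments of degree $2r$ and obtain regret $O(\sqrt{r\,k^{1/r}nT})$ in polynomial time whenever $n\ge m^r$. The entries and the losses are adversarial. Under a hardness hypothesis for planted constraint satisfaction, we prove a lower bound of $\Omega(\sqrt{k^{1/r}nT})$ for fixed $k$ and $n\le m^{r+1-\epsilon}$. Under this hypothesis, the optimal polynomial-time regret for $n=m^\alpha$ therefore has order $\sqrt{k^{1/\lfloor\alpha\rfloor}nT}$. The algorithm competes more generally with matrices that factor through $\ell_{2r}$, and for this class it is unconditionally minimax optimal up to a factor $O(\sqrt r)$.

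**Keywords:** Online matrix prediction, log-determinant, online collaborative filtering, sum of squares

## 1. Introduction

A recommender system must predict the ratings of each user after seeing very few of them. Online collaborative filtering models this task without statistical assumptions. In each round $t=1,\dots,T$, (i) an adversary names one of $n$ users and one of $m$ items, (ii) the algorithm predicts a rating, and (iii) the adversary reveals a convex loss function. The regret is the total loss of the algorithm minus that of the best rating matrix in a given class. A bound of the form $\sqrt{CnT}$ means that the average regret becomes small after about $C$ ratings per user. We call $C$ the *cost per user*.

The basic reason to expect collaboration to help is that users fall into a few types. Suppose that there are $k$ unknown rating profiles and that each user follows one of them, or a mixture of them. Given exponential time and enough users, the cost per user is $O(\log k)$, as if the profiles were known.

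Known efficient algorithms pay exponentially more. Hazan et al. (2012) reduced matrix prediction to online linear optimization over positive semidefinite matrices, which gives the cost $O(k\log n)$. Building on Christiano (2014), Moridomi et al. (2014, 2018) removed the logarithm with the log-determinant regularizer. Mistake bounds for binary matrices are also linear in $k$ (Herbster et al., 2016, 2020; Liu et al., 2020). These methods are optimal, or nearly so, for the norm balls over which they operate. For $k$ types, however, their cost per user stays linear in $k$ however many users there are.

We determine how much additional users help an efficient algorithm. Our contributions are:

1. a polynomial-time algorithm with cost $O(rk^{1/r})$ per user when $n\ge m^r$;
2. a regret bound for all matrices that factor through $\ell_{2r}$, with an unconditional lower bound that matches it up to $O(\sqrt r)$;
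3. a proof, conditional on the hardness of planted constraint satisfaction, that the exponent $1/r$ cannot be improved for $n\le m^{r+1-\epsilon}$.

Thus the log-determinant cost $k$ is the right one below $m^2$ users. The cost drops to $\sqrt k$ at $m^2$ users, to $k^{1/3}$ at $m^3$ users, and so on down to $\log k$. Table 1 lists the bounds.

**Table 1:** Regret for $k$ user types and 1-Lipschitz losses, with $n\ge m^r$ and $T\ge k^{1/r}n$.

| Method | Time | Regret |
|---|---|---|
| Gradient descent (Zinkevich, 2003) | polynomial | $O(\sqrt{mnT})$ |
| Matrix entropy (Hazan et al., 2012) | polynomial | $O(\sqrt{knT\log n})$ |
| Log-determinant (Moridomi et al., 2014) | polynomial | $O(\sqrt{knT})$ |
| Exponential weights | exponential | $O(\sqrt{(n\log k+km)T})$ |
| Log-determinant of moments (our result) | polynomial | $O(\sqrt{rk^{1/r}nT})$ |
| Conditional lower bound, fixed $k$, $n\le m^{r+1-\epsilon}$ (our result) | polynomial | $\Omega(\sqrt{k^{1/r}nT})$ |

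Higher moments are known to replace $k$ by a small power of $k$ when the data are random. The closest work is that of Hazan and Ma (2016). They relax a factorization norm for dictionary learning by sums of squares, and obtain a dependence $k^{O(1/r)}$ when $m^{O(r)}$ vectors are reconstructed together from uniformly sampled coordinates. Related results cover separated mixtures (Hopkins and Li, 2018; Kothari et al., 2018) and mixed linear regression with random design (Kong et al., 2020). Those analyses rely on concentration of random samples, which is unavailable when an adaptive adversary chooses the entries. We replace it by a stability property of the log-determinant.

Our algorithm combines the $p$-norm algorithms (Grove et al., 2001; Gentile, 2003) with the idea of learning a norm shared by all tasks (Argyriou et al., 2008). The computational lower bound follows the approach of Daniely et al. (2013), who derived hardness of improper learning from random constraint satisfaction. Awasthi et al. (2015) proved computational lower bounds for the related problem of online local learning.

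## 2. Preliminaries

Roman capitals denote matrices, $\mathrm E$ is the identity, and $\bullet$ is the Frobenius inner product. We write $\|\cdot\|_{\mathrm{Op}}$, $\|\cdot\|_{\mathrm{Tr}}$ and $\|\cdot\|_{\mathrm{Fr}}$ for the operator, trace and Frobenius norms. We let $[m]=\{1,\dots,m\}$, and logarithms are natural. Throughout, $r\ge1$ is an integer, $p=2r$ and $q=p/(p-1)$.

A *form* is a homogeneous polynomial in variables $w_1,\dots,w_d$. We identify $a\in\mathbb R^d$ with the linear form $\langle a,w\rangle$, so that $a^{p-1}b$, for example, is a form of degree $p$. The number of monomials $w^\mu$ of degree $r$ is
$$N=\binom{d+r-1}{r}\le d^r .$$

A symmetric $N\times N$ matrix $\mathrm X$ indexed by these monomials is a *moment matrix* if $\mathrm X_{\mu,\nu}$ depends only on $\mu+\nu$. It defines a linear functional on forms of degree $p$ by $\mathrm X[w^{\mu+\nu}]=\mathrm X_{\mu,\nu}$. If $f,h$ are forms of degree $r$ with coefficient vectors $\mathbf f,\mathbf h$, then
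$$\mathrm X[fh]=\mathbf f^{\mathsf T}\mathrm X\,\mathbf h. \tag{1}$$
For a moment matrix $\mathrm X\succeq0$, put $\|a\|_{\mathrm X}=\mathrm X[a^p]^{1/p}$.

Every matrix $\mathrm V$ with rows $\mathrm V_1,\dots,\mathrm V_K\in\mathbb R^d$ gives a moment matrix $\mathrm X_{\mathrm V}\succeq0$, where
$$\mathrm X_{\mathrm V}[f]=\sum_{c=1}^K f(\mathrm V_c),\qquad \|a\|_{\mathrm X_{\mathrm V}}=\|\mathrm Va\|_p. \tag{2}$$
Not all positive semidefinite moment matrices arise in this way. Allowing all of them is the sum-of-squares relaxation.

For $\mathrm X,\mathrm Y\succ0$, the Burg divergence is
$$B(\mathrm Y,\mathrm X)=\log\det\mathrm X-\log\det\mathrm Y+\mathrm X^{-1}\bullet(\mathrm Y-\mathrm X)=\sum_{l=1}^N\bigl(\lambda_l-\log(1+\lambda_l)\bigr), \tag{3}$$
where $\lambda_1,\dots,\lambda_N>-1$ are the eigenvalues of $\mathrm X^{-1/2}(\mathrm Y-\mathrm X)\mathrm X^{-1/2}$.

## 3. Online linear optimization

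We first treat linear losses. Section 6 reduces convex losses to this case.

### 3.1. Online linear optimization with single-entry losses (OLO)

In each round $t=1,\dots,T$,

1. the adversary names an entry $(i_t,j_t)\in[n]\times[m]$,
2. the algorithm outputs $z_t\in\mathbb R$, and
3. the adversary reveals $g_t\in[-1,1]$, and the algorithm pays $g_tz_t$.

The regret against a matrix $\mathrm W\in\mathbb R^{n\times m}$ is
$$Reg_{\mathrm{OLO}}(\mathrm W)=\sum_{t=1}^T g_t\,(z_t-\mathrm W_{i_t,j_t}).$$

We allow each item $j$ to have a known feature vector $x_j\in\mathbb R^d$. After restricting to their span and changing coordinates, we may assume that the standard basis vectors $e_1,\dots,e_d$ are among the $x_j$. The problem *without features* is the case $d=m$, $x_j=e_j$.

### 3.2. Comparison classes

**Definition 1 (Factorability)** A matrix $\mathrm W$ is *$(p,\gamma)$-factorable* if, for some $K$, there are $\mathrm V\in\mathbb R^{K\times d}$ and $u_1,\dots,u_n\in\mathbb R^K$ such that
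$$\mathrm W_{i,j}=\langle u_i,\mathrm Vx_j\rangle,\qquad \|u_i\|_q\le\gamma,\qquad \|\mathrm Vx_j\|_p\le1\qquad\text{for all } i,j.$$
For $\gamma\ge1$, let $\mathcal W_{p,\gamma}$ be the set of such matrices with entries in $[-1,1]$.

Without features, the vectors $\mathrm Vx_j$ are arbitrary, and the infimum of admissible $\gamma$ is the classical norm of factorization through $L_p$ (Kwapień, 1972). For $p=2$ it is the max-norm.

**Definition 2 (Mixtures of $k$ types)** The class $\mathcal M_k$ consists of the matrices
$$\mathrm W_{i,j}=\sum_{c=1}^k\lambda_{i,c}\langle v_c,x_j\rangle,\qquad\text{where } \sum_c|\lambda_{i,c}|\le1 \text{ and } |\langle v_c,x_j\rangle|\le1 .$$

Without features, $\mathcal M_k$ contains the class $\mathcal T_k$ of sign matrices with at most $k$ distinct rows.

**Lemma 1 (Types are factorable)** $\mathcal M_k\subseteq\mathcal W_{p,k^{1/p}}$.

**Proof** Let $\mathrm V$ have rows $k^{-1/p}v_c$, and let $u_i=k^{1/p}\lambda_i$. Then $\|\mathrm Vx_j\|_p\le1$ and $\|u_i\|_q\le\|u_i\|_1\le k^{1/p}$. ∎

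## 4. Regret for $k$ types (existing methods)

In this section there are no features and $n\ge m$.

### 4.1. Log-determinant regularization

Following Hazan et al. (2012), $\mathrm W$ is *$(\beta,\tau)$-decomposable* if
$$\begin{bmatrix}0&\mathrm W\\ \mathrm W^{\mathsf T}&0\end{bmatrix}=\mathrm P-\mathrm P'$$
for some $\mathrm P,\mathrm P'\succeq0$ whose diagonal entries are at most $\beta$ and whose traces sum to at most $\tau$.

**Theorem 1 (Moridomi et al., 2014, Corollary 6)** *For $G$-Lipschitz convex losses, follow the regularized leader with the regularizer $-\log\det(\mathrm X+\beta\mathrm E)$ has regret $O(G\sqrt{\beta\tau T})$ against the $(\beta,\tau)$-decomposable matrices in $[-1,1]^{n\times m}$.*

A matrix of max-norm $\gamma$ is decomposable with $\beta=O(\gamma)$ and $\tau=O(\gamma n)$ (Hazan et al., 2012). Lemma 1 with $p=2$ then gives regret $O(G\sqrt{knT})$ against $\mathcal M_k$. A better choice of decomposition does not help, however large $n$ is.

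**Proposition 2 (Limit of decomposability)** *Let $k$ be a power of two dividing $n$ and $m$. If all matrices in $\mathcal T_k$ are $(\beta,\tau)$-decomposable, then $\beta\tau\ge kn/2$.*

**Proof** Take a $k\times k$ Hadamard matrix, and repeat each row $n/k$ times and each column $m/k$ times. The result $\mathrm W\in\mathcal T_k$ has trace norm $\sqrt{knm}$. Write $\mathrm P,\mathrm P'$ as Gram matrices of vectors $y_l,y'_l$. Then $\mathrm W_{i,j}=\langle u_i,v_j\rangle$ with $u_i=(y_i,y_i')$ and $v_j=(y_{n+j},-y'_{n+j})$. Hence
$$knm=\|\mathrm W\|_{\mathrm{Tr}}^2\le\sum_i\|u_i\|_2^2\,\sum_j\|v_j\|_2^2\le2\beta\tau m.\qquad∎$$

### 4.2. Exponential weights

The class $\mathcal M_k$ lies in the convex hull of at most $(2k)^n2^{km}$ sign matrices. Exponential weights over these matrices has regret $O(\sqrt{(n\log (2k)+km)T})$ (Cesa-Bianchi and Lugosi, 2006). Its direct implementation takes exponential time.

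## 5. Regret for factorable matrices (our result)

Suppose that the matrix $\mathrm V$ in Definition 1 were known. Each user could then run a separate $p$-norm algorithm, whose potential is a smoothed version of $\|\mathrm Va\|_p$. By (2), this potential depends on $\mathrm V$ only through $\mathrm X_{\mathrm V}$, and it is concave in $\mathrm X_{\mathrm V}$. We therefore learn one moment matrix for all users, from the decision set
$$\mathcal K=\{\mathrm X\succ0:\ \mathrm X\text{ is a moment matrix and }\mathrm X[x_j^p]\le1\text{ for all }j\in[m]\}.$$
This set is convex. It contains a small multiple of the moment matrix of a standard Gaussian vector, so it is nonempty.

For a smoothing parameter $\sigma>0$, define
$$\phi_{\mathrm X}(a)=\bigl(\mathrm X[a^p]+\sigma^p\bigr)^{1/p},\qquad \psi_{\mathrm X}(a,x)=\frac{\mathrm X[a^{p-1}x]}{\phi_{\mathrm X}(a)^{p-1}} .$$
The second function is the derivative of the first at $a$ in the direction $x$.

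**The algorithm.** Set
$$\sigma=\sqrt{\frac{(p-1)T}{2n}},\qquad \eta=\frac12\sqrt{\frac nT},\qquad \theta=\frac12\min\Bigl\{1,\frac nN\Bigr\}.$$
For each user $i$, keep the vector $a_i^t=-\sum_{s<t:\,i_s=i}g_sx_{j_s}$. In round $t$, compute
$$\mathrm X_t=\arg\max_{\mathrm X\in\mathcal K}F_t(\mathrm X),\qquad F_t(\mathrm X)=\sum_{i=1}^n\phi_{\mathrm X}(a_i^t)+\frac1\eta\log\det\mathrm X, \tag{4}$$
and output
$$z_t=\gamma\,\theta^{-1/p}\,\psi_t,\qquad\text{where }\psi_t=\psi_{\mathrm X_t}(a^t_{i_t},x_{j_t}). \tag{5}$$

We begin with a Hölder inequality. Such inequalities are standard for pseudo-moments (see Barak et al., 2012), and we include the short proof.

**Lemma 2 (Hölder inequality for moment matrices)** *Let $\mathrm X\in\mathcal K$.*

*(a) For $a,b\in\mathbb R^d$ and integers $0\le s\le p$, we have $|\mathrm X[a^{p-s}b^s]|\le\|a\|_{\mathrm X}^{p-s}\|b\|_{\mathrm X}^s$. In particular, $\|\cdot\|_{\mathrm X}$ is a norm.*

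*(b) All diagonal entries of $\mathrm X$ are at most 1.*

**Proof** (a) We may assume $a,b\neq0$. For $0\le l\le r$, let $f_l=a^{r-l}b^l$ and $c_l=\mathrm X[f_l^2]>0$. For $0<l<r$ we have $f_l^2=f_{l-1}f_{l+1}$, so (1) and Cauchy–Schwarz give $c_l^2\le c_{l-1}c_{l+1}$. The sequence is thus log-convex, and
$$c_l\le c_0^{1-l/r}c_r^{l/r}=\|a\|_{\mathrm X}^{p-2l}\|b\|_{\mathrm X}^{2l}.$$
This is the claim for $s=2l$. For $s=2l+1$, use $|\mathrm X[f_lf_{l+1}]|\le\sqrt{c_lc_{l+1}}$. The triangle inequality follows by expanding $(a+b)^p$.

(b) Let $\mathrm X_{\mu,\mu}$ be a largest diagonal entry. Suppose that $\mu$ has two nonzero coordinates $l\ne l'$, and let $\mu^\pm=\mu\pm(e_l-e_{l'})$. Since $\mathrm X\succ0$,
$$\mathrm X_{\mu,\mu}=\mathrm X_{\mu^+,\mu^-}<\sqrt{\mathrm X_{\mu^+,\mu^+}\mathrm X_{\mu^-,\mu^-}}\le\mathrm X_{\mu,\mu},$$
a contradiction. So $\mu=re_l$ for some $l$, and $\mathrm X_{\mu,\mu}=\mathrm X[e_l^p]\le1$. ∎

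By (b), $\mathcal K$ is bounded. The function $F_t$ is strictly concave and tends to $-\infty$ as $\mathrm X$ approaches a singular matrix. Hence the maximizer in (4) exists and is unique.

The next lemma controls the change of one user's potential when the moment matrix is held fixed.

**Lemma 3 (Smoothness of the potential)** *Let $\mathrm X\in\mathcal K$, $a\in\mathbb R^d$, $x\in\{x_1,\dots,x_m\}$ and $|g|\le1$. Then $|\psi_{\mathrm X}(a,x)|\le1$ and*
$$\phi_{\mathrm X}(a-gx)\le\phi_{\mathrm X}(a)-g\,\psi_{\mathrm X}(a,x)+\frac{p-1}{2\sigma}.$$

**Proof** We have $\|x\|_{\mathrm X}\le1$ and $\|a\|_{\mathrm X}\le\phi_{\mathrm X}(a)$, so the first claim follows from Lemma 2(a). With $b=a+sx$, the second derivative of $s\mapsto\phi_{\mathrm X}(a+sx)$ is
$$(p-1)\left(\frac{\mathrm X[b^{p-2}x^2]}{\phi_{\mathrm X}(b)^{p-1}}-\frac{\psi_{\mathrm X}(b,x)^2}{\phi_{\mathrm X}(b)}\right)\le\frac{p-1}{\phi_{\mathrm X}(b)}\le\frac{p-1}{\sigma},$$
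again by Lemma 2(a). Taylor's theorem gives the second claim. ∎

It remains to control the change of the moment matrix. Moridomi et al. (2014) showed that the log-determinant regularizer is strongly convex *with respect to sparse linear losses*. Our prediction $\psi_{\mathrm X}(a,x)$ is not linear in $\mathrm X$, and the number of entries it involves grows with the history of the user. Strong convexity nevertheless holds, with a constant that depends on none of $a$, $r$, $d$ and $\sigma$. As in Awasthi et al. (2015), we work directly in the local geometry of the log-determinant.

**Lemma 4 (Strong convexity with respect to the predictions)** *For all $\mathrm X,\mathrm Y\in\mathcal K$, $a\in\mathbb R^d$ and $x\in\{x_1,\dots,x_m\}$,*
$$B(\mathrm Y,\mathrm X)\ge\frac1{16}\bigl(\psi_{\mathrm Y}(a,x)-\psi_{\mathrm X}(a,x)\bigr)^2 .$$

**Proof** We drop the arguments $a,x$. Let $\delta=\|\mathrm X^{-1/2}(\mathrm Y-\mathrm X)\mathrm X^{-1/2}\|_{\mathrm{Op}}$. By (1), all forms $f,h$ of degree $r$ satisfy
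$$|(\mathrm Y-\mathrm X)[fh]|\le\delta\sqrt{\mathrm X[f^2]\,\mathrm X[h^2]}. \tag{6}$$
Take $f=a^r$ and $h=a^{r-1}x$. Lemma 2(a) gives $\mathrm X[h^2]\le\|a\|_{\mathrm X}^{p-2}$, so
$$|(\mathrm Y-\mathrm X)[a^{p-1}x]|\le\delta\,\phi_{\mathrm X}^{p-1}.$$
Taking $f=h=a^r$ in (6) shows that $u=\phi_{\mathrm Y}^p/\phi_{\mathrm X}^p$ satisfies $|u-1|\le\delta$. Since $u^{1-1/p}$ lies between $1$ and $u$, also $|1-u^{1-1/p}|\le\delta$. Now
$$\psi_{\mathrm Y}-\psi_{\mathrm X}=\psi_{\mathrm Y}\,(1-u^{1-1/p})+\frac{(\mathrm Y-\mathrm X)[a^{p-1}x]}{\phi_{\mathrm X}^{p-1}} .$$
Together with $|\psi_{\mathrm X}|,|\psi_{\mathrm Y}|\le1$, this yields
$$|\psi_{\mathrm Y}-\psi_{\mathrm X}|\le2\min\{\delta,1\}. \tag{7}$$

The function $\lambda-\log(1+\lambda)$ vanishes at $0$ and has derivative $\lambda/(1+\lambda)$. It is therefore at least $\lambda^2/4$ on $(-1,1]$, and it is increasing on $[1,\infty)$. All terms in (3) are nonnegative, and one eigenvalue has absolute value $\delta$. Hence $B(\mathrm Y,\mathrm X)\ge\frac14\min\{\delta,1\}^2$, and (7) completes the proof. ∎

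**Lemma 5 (Progress in one round)** *For every $t$ and every $\mathrm Y\in\mathcal K$,*
$$F_t(\mathrm Y)\le F_t(\mathrm X_t)-\frac1\eta B(\mathrm Y,\mathrm X_t). \tag{8}$$
*Moreover,*
$$F_{t+1}(\mathrm X_{t+1})\le F_t(\mathrm X_t)-g_t\psi_t+\frac{p-1}{2\sigma}+4\eta. \tag{9}$$

**Proof** The function $\mathrm X\mapsto\sum_i\phi_{\mathrm X}(a_i^t)$ is concave, so it lies below its tangent at $\mathrm X_t$. With (3), this gives
$$F_t(\mathrm Y)\le F_t(\mathrm X_t)+\nabla F_t(\mathrm X_t)\bullet(\mathrm Y-\mathrm X_t)-\frac1\eta B(\mathrm Y,\mathrm X_t).$$
The middle term is nonpositive because $\mathrm X_t$ maximizes $F_t$ over a convex set. This proves (8).

Let $\mathrm Y=\mathrm X_{t+1}$, $a=a^t_{i_t}$, $x=x_{j_t}$ and $\Delta=\psi_{\mathrm Y}(a,x)-\psi_t$. Only the vector of user $i_t$ changes in round $t$. By (8) and Lemmas 3 and 4,
$$\begin{aligned}
F_{t+1}(\mathrm Y)&=F_t(\mathrm Y)+\phi_{\mathrm Y}(a-g_tx)-\phi_{\mathrm Y}(a)\\
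&\le F_t(\mathrm X_t)-\frac{\Delta^2}{16\eta}-g_t(\psi_t+\Delta)+\frac{p-1}{2\sigma}.
\end{aligned}$$
Since $|\Delta|-\Delta^2/(16\eta)\le4\eta$, we obtain (9). ∎

**Lemma 6 (Computation)** *The prediction $z_t$ can be computed to within $\gamma\theta^{-1/p}/(5\sqrt T)$ in time polynomial in $n$, $m$, $N$, $r$, $\log T$ and the bit length of the data.*

The proof is given in Appendix A. We can now prove the regret bound.

**Theorem 3 (Main theorem)** *Let $r\ge1$ and $N=\binom{d+r-1}{r}$. Run the algorithm (4)–(5) with the accuracy of Lemma 6. For every sequence $(i_t,j_t,g_t)_{t\le T}$ and every $(2r,\gamma)$-factorable matrix $\mathrm W$,*
$$Reg_{\mathrm{OLO}}(\mathrm W)\le8\gamma\sqrt{rnT}\,\max\Bigl\{1,\frac Nn\Bigr\}^{1/(2r)} .$$

**Proof** Consider first the exact predictions. Let $\mathrm V,u_1,\dots,u_n$ be as in Definition 1, and write $a_i=a_i^{T+1}$. By Hölder's inequality,
$$-\sum_tg_t\mathrm W_{i_t,j_t}=\sum_i\langle u_i,\mathrm Va_i\rangle\le\gamma\sum_i\|\mathrm Va_i\|_p. \tag{10}$$

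Let $\mathrm Y=(1-\theta)\mathrm X_1+\theta\mathrm X_{\mathrm V}$. By (2), $\mathrm X_{\mathrm V}[x_j^p]\le1$ for all $j$, so $\mathrm Y\in\mathcal K$. From $\mathrm Y\succeq\theta\mathrm X_{\mathrm V}$ we get $\phi_{\mathrm Y}(a_i)\ge\theta^{1/p}\|\mathrm Va_i\|_p$. From $\mathrm Y\succeq(1-\theta)\mathrm X_1$ and $\theta\le1/2$ we get
$$\log\det\mathrm Y\ge\log\det\mathrm X_1-2\theta N\ge\log\det\mathrm X_1-n .$$
Since $F_1(\mathrm X_1)=n\sigma+\eta^{-1}\log\det\mathrm X_1$, it follows that
$$F_{T+1}(\mathrm X_{T+1})\ge F_{T+1}(\mathrm Y)\ge F_1(\mathrm X_1)+\theta^{1/p}\sum_i\|\mathrm Va_i\|_p-n\sigma-\frac n\eta .$$
Summing (9) over $t$ and using this inequality, we obtain
$$\sum_tg_t\psi_t+\theta^{1/p}\sum_i\|\mathrm Va_i\|_p\le n\sigma+\frac{(p-1)T}{2\sigma}+\frac n\eta+4\eta T=\bigl(\sqrt{4r-2}+4\bigr)\sqrt{nT}.$$
Multiplying by $\gamma\theta^{-1/p}$ and applying (10) gives
$$Reg_{\mathrm{OLO}}(\mathrm W)\le\gamma\theta^{-1/p}\bigl(\sqrt{4r-2}+4\bigr)\sqrt{nT}. \tag{11}$$

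Inequality (11) holds for every sequence, including one produced in response to approximate predictions. The errors allowed by Lemma 6 add at most $\gamma\theta^{-1/p}\sqrt T/5$. Finally, $\theta^{-1/p}=2^{1/(2r)}\max\{1,N/n\}^{1/(2r)}$, and $2^{1/(2r)}(\sqrt{4r-2}+4.2)\le8\sqrt r$ for all integers $r\ge1$. ∎

Neither the bound nor the running time depends on the inner dimension $K$. For $r=1$ and no features, the bound is $8\gamma\sqrt{\max\{n,m\}T}$, which corresponds to the max-norm case of Theorem 1.

## 6. Online matrix prediction and its optimal regret

### 6.1. Online matrix prediction (OMP)

In each round $t=1,\dots,T$,

1. the adversary names an entry $(i_t,j_t)$,
2. the algorithm predicts $\hat y_t\in[-1,1]$, and
3. the adversary reveals a convex $G$-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$.

The regret against a class $\mathcal W\subseteq[-1,1]^{n\times m}$ is
$$Reg(\mathcal W)=\sum_t\ell_t(\hat y_t)-\inf_{\mathrm W\in\mathcal W}\sum_t\ell_t(\mathrm W_{i_t,j_t}).$$

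### 6.2. Reduction to OLO

We use a standard clipping argument (see Cutkosky, 2020). Let $\hat y_t$ be the point of $[-1,1]$ nearest to $z_t$. Let $g'_t\in[-G,G]$ be a subgradient of $\ell_t$ at $\hat y_t$. Give the OLO algorithm the feedback
$$g_t=\begin{cases}g_t'/G&\text{if }g'_t(\hat y_t-z_t)\le0,\\0&\text{otherwise.}\end{cases}$$
For every $y\in[-1,1]$ we then have
$$\ell_t(\hat y_t)-\ell_t(y)\le g'_t(\hat y_t-y)\le G\,g_t(z_t-y). \tag{12}$$
In the first case, the second inequality is the condition defining that case. In the other case, either $\hat y_t=1$ and $g'_t<0$, or $\hat y_t=-1$ and $g'_t>0$, so the middle term is nonpositive.

### 6.3. Applying OLO to OMP

Theorem 3, inequality (12) and Lemma 1 give the following.

**Corollary 4 (Online collaborative filtering)** *The algorithm achieves*
$$Reg(\mathcal W_{2r,\gamma})\le8G\gamma\sqrt{rnT}\,\max\{1,d^r/n\}^{1/(2r)}.$$
*In particular, if $n\ge d^r$, then the choice $\gamma=k^{1/(2r)}$ gives*
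$$Reg(\mathcal M_k)\le8G\sqrt{r\,k^{1/r}\,nT}.$$

When $n\ge d^r$ and $d\ge2$, we have $N\le n$ and $r\le\log_2n$. The running time is then a polynomial whose degree depends on neither $r$ nor $k$. If $k\ge2$ and $n\ge d^{\lceil\log k\rceil}$, the choice $r=\lceil\log k\rceil$ gives regret $O(G\sqrt{nT\log k})$.

With features, the corollary covers $n$ tasks that share $k$ unknown linear predictors. It requires no separation between the predictors and no distributional assumption on the inputs.

**Corollary 5 (Mistake bound)** *Let $n\ge d^r$. Suppose that labels $y_t\in\{\pm1\}$ satisfy $y_t\mathrm W_{i_t,j_t}\ge1$ for some $(2r,\gamma)$-factorable $\mathrm W$. Then a deterministic polynomial-time algorithm makes at most $64r\gamma^2n$ mistakes. Without features and for $\mathrm W\in\mathcal T_k$, this is $64rk^{1/r}n$.*

**Proof** Run the OLO algorithm with horizon $T_0=\lfloor64r\gamma^2n\rfloor+1$ and predict the sign of its output. Update it only after a mistake, with $g=-y_t$. Each update contributes at least 1 to $Reg_{\mathrm{OLO}}(\mathrm W)$. If there were $T_0$ mistakes, Theorem 3 would give $T_0\le8\gamma\sqrt{rnT_0}$, contradicting the choice of $T_0$. ∎

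**Corollary 6 (Low sign-rank without a margin)** *Let $n\ge m^r$. Regret $8G(m+1)^{v/(2r)}\sqrt{rnT}$ is achievable in polynomial time against all sign matrices whose rows form a class of VC dimension at most $v$. These include all matrices of sign-rank at most $v$.*

**Proof** By the Sauer–Shelah lemma, such a matrix has at most $(m+1)^v$ distinct rows. Apply Corollary 4. The rows of a matrix of sign-rank at most $v$ are given by homogeneous halfspaces in $\mathbb R^v$, which have VC dimension $v$. ∎

### 6.4. A lower bound for all algorithms

For the rest of the section there are no features.

**Theorem 7 (Minimax regret for factorable matrices)** *Let $\gamma\ge1$. For every algorithm there is a sequence on which*
$$\mathbb E\,Reg(\mathcal W_{2r,\gamma})\ge\frac G3\min\bigl\{T,\ \sqrt{nmT},\ \gamma\sqrt{nT}\bigr\}.$$
*If $T\ge nm$, the last term may be multiplied by $\max\{1,m^r/n\}^{1/(2r)}$.*

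**Proof** Suppose that a class realizes every pattern of values $\pm a$ on some $M\le T$ entries. Present each of these entries $H=\lfloor T/M\rfloor\ge T/(2M)$ times with losses $\ell_t(y)=G\epsilon_ty$, where the $\epsilon_t$ are independent uniform signs. Use the zero loss in the remaining rounds. The algorithm has expected loss zero. By Khintchine's inequality, its expected regret is at least
$$aGM\sqrt{H/2}\ge\frac{aG}{2}\sqrt{MT}. \tag{13}$$

Every $\mathrm W\in[-1,1]^{n\times m}$ is $(p,n^{1/p})$-factorable, by Lemma 1 with $k=n$. If $\mathrm W$ is supported on its first $D$ columns, it is also $(p,\sqrt D)$-factorable. To see this, index the inner coordinates by $\omega\in\{\pm1\}^D$ and set
$$\mathrm V_{\omega,j}=2^{-D/p}\omega_j\ \ (j\le D),\qquad \mathrm V_{\omega,j}=0\ \ (j>D),\qquad u_i(\omega)=2^{-D/q}\sum_{j\le D}\mathrm W_{i,j}\omega_j .$$
Then $\langle u_i,\mathrm Ve_j\rangle=\mathrm W_{i,j}$ and $\|\mathrm Ve_j\|_p\le1$. Since $q\le2$, also $\|u_i\|_q\le\sqrt D$.

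For the first claim, apply (13) with $a=1$ and $M=\min\{T,nD\}$, where $D=\min\{m,\lfloor\gamma^2\rfloor\}$, and use $\lfloor\gamma^2\rfloor\ge\gamma^2/2$. For the second, apply it with $M=nm$ and $a=\min\{1,\gamma/\min\{n^{1/p},\sqrt m\}\}$. ∎

Predicting zero has regret at most $GT$, and gradient descent has regret $O(G\sqrt{nmT})$. Corollary 4 and Theorem 7 therefore determine the minimax regret of $\mathcal W_{2r,\gamma}$ up to a factor $O(\sqrt r)$ whenever $n\ge m^r$ or $T\ge nm$.

### 6.5. A lower bound for polynomial-time algorithms

For $k$ types, Section 4.2 shows that any obstacle to the cost $\log k$ must be computational once $n\ge km$. We base such an obstacle on planted constraint satisfaction.

A distribution $Q$ on $\{\pm1\}^D$ is *$h$-wise uniform* if its marginal on every set of at most $h$ coordinates is uniform. A *clause* on $m_0$ variables consists of a uniformly random tuple $(j_1,\dots,j_D)$ of distinct indices in $[m_0]$, together with labels $b_1,\dots,b_D\in\{\pm1\}$. We compare two models.

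- In the *null model*, all labels of all clauses are independent uniform signs.
- In the *planted model*, a hidden assignment $s\in\{\pm1\}^{m_0}$ is drawn uniformly once. Each clause draws its own $c\sim Q$ and has labels $b_l=s_{j_l}c_l\xi_l$. The $\xi_l$ are independent signs equal to $-1$ with probability $1/4$.

**Hypothesis 1 (Noisy planted constraint satisfaction)** *Fix $r\ge1$, $D\ge1$, $\epsilon>0$ and a $(2r+1)$-wise uniform distribution $Q$ on $\{\pm1\}^D$. Given at most $m_0^{r+1-\epsilon}$ clauses, every randomized polynomial-time test distinguishes the two models with advantage $o(1)$ as $m_0\to\infty$.*

When $Q$ is uniform on the even-parity strings of length $2r+2$, this is the noisy XOR assumption at its conjectured threshold (cf. Feige, 2002; Alekhnovich, 2003). For general $Q$, Feldman et al. (2015) prove the corresponding lower bound for statistical algorithms. Kothari et al. (2017) prove its refutation analogue for the sum-of-squares hierarchy. We do not claim that it follows from the XOR case alone. We need it only for the following distributions.

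**Lemma 7 (Dual BCH codes; Alon et al., 1986)** *For every power of two $D$ and every $r\ge1$, there is a $(2r+1)$-wise uniform distribution on $\{\pm1\}^D$ supported on at most $2D^r$ strings.*

Appendix B recalls the proof.

**Theorem 8 (Computational lower bound)** *Assume Hypothesis 1. Fix $r\ge1$, $k\ge2$ and $\epsilon>0$. Let $n=n(m)\le m^{r+1-\epsilon}$ and $T=T(m)\le m^{O(1)}$ be computable in time polynomial in $m$. For every randomized polynomial-time algorithm and all sufficiently large $m$, there is a sequence with linear losses on which*
$$\mathbb E\,Reg(\mathcal T_k)\ge\frac G{200}\min\Bigl\{T,\ \sqrt{k^{1/r}nT}\Bigr\}.$$

**Proof** Let $D$ be the largest power of two with $2D^r\le k$, so that $D\ge k^{1/r}/4$. Take $Q$ from Lemma 7. Suppose that some algorithm has expected regret below the stated bound on every sequence with linear losses, for infinitely many $m$. We may assume that these $m$ lie in one residue class modulo $D$, so that $m_0=\lfloor m/D\rfloor$ determines $m$. For large $m$ we have $n\le m_0^{r+1-\epsilon/2}$. We construct a test that uses $n$ clauses.

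*The test.* Name $Dm_0$ of the items by the pairs $(j,l)\in[m_0]\times[D]$. Let the $i$-th clause have indices $j_{i,l}$ and labels $b_{i,l}$. It gives $D$ labelled entries in row $i$, where column $(j_{i,l},l)$ receives the label $b_{i,l}$. Keep the first $M=\min\{T,nD\}$ labelled entries, and put
$$H=\lfloor T/M\rfloor,\qquad \rho=\frac1{8\sqrt H}.$$

Present each kept entry to the algorithm in $H$ consecutive rounds. In a round $t$ whose entry has label $b_t$, draw a fresh sign $y_t$ with mean $\rho b_t$ and use the loss $\ell_t(y)=-Gy_ty$. The remaining rounds have zero loss. The test computes
$$Z=\frac1{MH}\sum_{t\le MH}b_t\hat y_t\in[-1,1]$$
and answers "planted" with probability $(1+Z)/2$. It runs in polynomial time.

*Null model.* The only information about $b_t$ available before round $t$ consists of $h<H$ independent signs with mean $\rho b_t$. Their laws for $b_t=1$ and $b_t=-1$ have Hellinger affinity $(1-\rho^2)^{h/2}$. Their total variation distance is therefore at most
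$$\sqrt{1-(1-\rho^2)^h}\le\rho\sqrt H=\frac18 .$$
Since $b_t$ is uniform and $|\hat y_t|\le1$, this distance bounds $\mathbb E[b_t\hat y_t]$. Hence $\mathbb EZ\le1/8$.

*Planted model.* Let $c_i$ be the string drawn from $Q$ for clause $i$. Define $\mathrm W_{i,(j,l)}=s_jc_{i,l}$, and fill the unnamed columns with ones. Given $s$, row $i$ depends only on $c_i$. So $\mathrm W$ has at most $2D^r\le k$ distinct rows and belongs to $\mathcal T_k$.

On each labelled entry, $b_t\mathrm W_{i_t,j_t}$ is a noise sign $\xi$, whose mean is $1/2$. Given the clauses, the hidden variables and the play up to the prediction $\hat y_t$, the sign $y_t$ has mean $\rho b_t$. Therefore
$$\mathbb E\,Reg(\mathcal T_k)\ge G\sum_{t\le MH}\mathbb E\bigl[y_t(\mathrm W_{i_t,j_t}-\hat y_t)\bigr]=G\rho MH\Bigl(\frac12-\mathbb EZ\Bigr).$$

Since $H\ge T/(2M)$, we have $\rho MH\ge\sqrt{MT}/12$. Since $D\ge k^{1/r}/4$, the assumed regret is at most $G\sqrt{MT}/100$. Thus $\frac12-\mathbb EZ\le\frac{12}{100}$, and $\mathbb EZ\ge3/8$.

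The test has advantage at least $1/8$ for infinitely many $m_0$, contrary to Hypothesis 1. ∎

Since $\mathcal T_k\subseteq\mathcal M_k$, Corollary 4 and Theorem 8 combine as follows.

**Corollary 9 (Optimal polynomial-time regret)** *Assume Hypothesis 1. Fix $k\ge2$ and a rational $\alpha\ge1$, and let $r=\lfloor\alpha\rfloor$ and $n=\lfloor m^\alpha\rfloor$. Let $T\ge k^{1/r}n$ be as in Theorem 8. As $m\to\infty$, the best regret achievable in polynomial time, against either $\mathcal T_k$ or $\mathcal M_k$, lies between*
$$\frac1{200}\,G\sqrt{k^{1/r}nT}\qquad\text{and}\qquad 8\sqrt r\;G\sqrt{k^{1/r}nT}.$$

Theorem 8 also explains why Theorem 3 concerns only even $p$. Definition 1 and Lemma 1 make sense for any rational $p$ with $2r<p<2r+2$. A polynomial-time bound $O_p(G\gamma\sqrt{nT})$ at $n=\lceil m^{p/2}\rceil$ would give regret $O_p(Gk^{1/p}\sqrt{nT})$ against $\mathcal T_k$. For large $k$, this contradicts Theorem 8.

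## 7. Conclusion

The log-determinant regularizer stabilizes nonlinear predictions built from moment matrices of any even degree, with an absolute constant. This gives efficient and nearly minimax optimal prediction of matrices that factor through $\ell_{2r}$. For collaborative filtering with $k$ types and $m^\alpha$ users, it lowers the cost per user from $k$ to order $k^{1/\lfloor\alpha\rfloor}$. Under Hypothesis 1, no polynomial-time algorithm has a smaller exponent for fixed $k$.

Three questions remain open: (i) the optimal polynomial-time regret when $k$ grows polynomially with $m$, (ii) the factor $\sqrt r$ between our upper and lower bounds, and (iii) an implementation that avoids solving a convex program in every round.

## Appendix A. Proof of Lemma 6

We first show that an approximate maximizer suffices. Suppose that $\widetilde{\mathrm X}\in\mathcal K$ satisfies $F_t(\widetilde{\mathrm X})\ge F_t(\mathrm X_t)-\varepsilon$, where $\varepsilon=1/(1600\eta T)$. By (8) and Lemma 4,
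$$|\psi_{\widetilde{\mathrm X}}(a^t_{i_t},x_{j_t})-\psi_t|\le4\sqrt{\eta\varepsilon}=\frac1{10\sqrt T}.$$
This leaves half of the permitted error for rounding.

Next we exhibit a ball inside $\mathcal K$. We work in the linear space of moment matrices, which has dimension at most $N^2$. Let $L=\max_j\|x_j\|_2$ and $\lambda_0=1/(2(p-1)!!\,L^p)$. Define $\mathrm X_0[f]=\lambda_0\mathbb Ef(\zeta)$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^d$. Then $\mathrm X_0[x_j^p]\le1/2$ for all $j$.

For a form $f=\sum_\mu f_\mu w^\mu$ of degree $r$, the degree-$r$ part of its Hermite expansion has squared norm $\sum_\mu\mu!\,f_\mu^2\ge\sum_\mu f_\mu^2$. Hence $\mathrm X_0\succeq\lambda_0\mathrm E$. Every moment matrix within Frobenius distance $\lambda_0/2$ of $\mathrm X_0$ therefore lies between $\frac12\mathrm X_0$ and $\frac32\mathrm X_0$ in the semidefinite order, and so belongs to $\mathcal K$. By Lemma 2(b), $\mathcal K$ is contained in the Frobenius ball of radius $N$.

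To avoid singular matrices, let $\mathcal K_\delta=(1-\delta)\overline{\mathcal K}+\delta\mathrm X_0$ for $0<\delta\le1/2$, where $\overline{\mathcal K}$ is the closure of $\mathcal K$. This is a compact convex subset of $\mathcal K$. It contains the ball of radius $\lambda_0/4$ around $\mathrm X_0$, and all its members satisfy $\mathrm X\succeq\delta\lambda_0\mathrm E$.

The triangle inequality gives $\sum_i\phi_{\mathrm X}(a_i^t)\le n\sigma+T$ on $\mathcal K$. Consequently,
$$F_t\bigl((1-\delta)\mathrm X_t+\delta\mathrm X_0\bigr)\ge F_t(\mathrm X_t)-\delta\,(n\sigma+T+2N/\eta).$$
Choose $\delta$ so that the last term is at most $\varepsilon/2$, with $\log(1/\delta)$ polynomially bounded.

Separation over $\mathcal K_\delta$ requires $m$ linear tests and one semidefiniteness test. By (1), $F_t$ and its gradient can be evaluated from the $N$ coefficients of each form $(a_i^t)^r$, to any required precision in polynomial time. On $\mathcal K_\delta$, both are bounded by two to the power of a polynomial in the stated parameters. The ellipsoid method (Grötschel et al., 1988) therefore finds an $\varepsilon/2$-maximizer over $\mathcal K_\delta$ in polynomial time. This is the required $\widetilde{\mathrm X}$. ∎

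## Appendix B. Proof of Lemma 7

For $D=1$, take a uniform sign. Otherwise, identify the coordinates with the elements of the field $\mathbb F_D$, and let $\mathrm{tr}:\mathbb F_D\to\mathbb F_2$ be the field trace. Draw $a_0\in\mathbb F_2$ and $a_1,\dots,a_r\in\mathbb F_D$ uniformly and independently, and set
$$c_z=(-1)^{a_0+\mathrm{tr}\left(\sum_{l=1}^ra_lz^{2l-1}\right)},\qquad z\in\mathbb F_D .$$
There are at most $2D^r$ outcomes. It suffices to show that $\mathbb E\prod_{z\in S}c_z=0$ for every nonempty $S$ with $|S|\le2r+1$.

The expectation vanishes unless $|S|$ is even and $\sum_{z\in S}z^{2l-1}=0$ for all $l\in[r]$. Suppose that both conditions hold. Squaring is additive in characteristic two, so $\sum_{z\in S}z^h=0$ for all $h\in[2r]$. The set $S\setminus\{0\}$ is nonempty and has at most $2r$ elements. By the Vandermonde determinant, the vectors $(z,z^2,\dots,z^{2r})$ for $z\in S\setminus\{0\}$ are linearly independent. Their sum cannot be zero, a contradiction. ∎
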